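\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}
\newtheorem{question}{Question}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\ALG}{{\sc Advantage-Projection}\xspace}
\newcommand{\Vref}{V^{\mathrm{ref}}}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\allowdisplaybreaks

\title{Almost Optimal Reinforcement Learning\\ When Only the Advantage Function Is Simple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic Markov Decision Processes (MDPs) with $S$ states, $A$ actions and horizon $H$ whose optimal advantage function $Q^*-V^*$ lies in a known linear space of dimension $D$. Nothing else is assumed about the values or the transitions. We give a polynomial-time algorithm, \ALG, whose regret over $T$ steps is $\tilde O(\sqrt{DHT})$ once $T$ exceeds a polynomial in $S,A,H$, and we prove a matching lower bound. The minimax tabular rate $\tilde O(\sqrt{H^2SAT})$ is the case $D=SAH$. When $Q^*$ and $V^*$ are linear in $d$ features, the regret is $\tilde O(\sqrt{dH^2T})$, with no completeness assumption. A polynomial requirement on $T$ is necessary: when $T$ is small relative to $\sqrt S$, every algorithm can be forced to pay an extra factor of $\sqrt H$.
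\end{abstract}

\section{Introduction}

The minimax regret of episodic reinforcement learning (RL) is $\tilde\Theta(\sqrt{H^2SAT})$ \citep{azar,jin}. \citet{zhang} attained this rate without storing a transition model. Their algorithm learns a coarse \emph{reference} value function at a cost nearly independent of $T$, freezes it, and uses it to reduce the variance of later estimates. They also point out a resemblance to the advantage function $Q-V$ used in practical algorithms, though their own decomposition is defined on states.

This suggests a sharper division of the learning problem. The regret of a policy is the expected sum of $V^*-Q^*$ along its trajectory, so the advantage function carries everything that matters for decisions. It can also be much simpler than the value function. A state variable may change the expected return a great deal without affecting the comparison between any two actions. Yet the tabular bound charges for every state, and the usual guarantees with function approximation require structure in $Q^*$ itself, and often in the transitions.

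\begin{question}\label{q}
Can the leading term of the regret be determined by the complexity of the advantage function alone, with the value function and the transitions left unrestricted?
\end{question}

One way to ignore the value function is to look only at the total reward of each episode. This loses information, because the effects of $H$ decisions are then observed through one noisy number. Using the individual transitions requires values for all $SH$ states, and their estimation errors are of the same order in $T$ as the advantages to be learned. We show that these errors can be removed by a projection, which answers Question~\ref{q} affirmatively, with the optimal rate.

\subsection{Our Results}

\paragraph{Main Theorem.} Let $g^*(s,a,h)=V^*_h(s)-Q^*_h(s,a)$ be the negative of the optimal advantage. The agent is given a linear space $\mathcal G$ of functions of $(s,a,h)$, of dimension $D\ge1$, and a number $\eta\ge0$ such that
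\begin{equation}\label{eq:assume}
\min_{g\in\mathcal G}\|g-g^*\|_\infty\le\eta .
\end{equation}
Note that $D$ is the total dimension over all $H$ steps. As in \citet{zhang}, an oblivious adversary chooses the initial states.

\begin{thm}\label{thm:main}
Assume \eqref{eq:assume}, and let $T$ exceed a fixed polynomial in $S,A,H$. With probability at least $1-p$, \ALG satisfies
\[
\mathrm{Regret}(T)\le\tilde O\big(\sqrt{DHT}+\eta\sqrt D\,T\big),
\]
where $\tilde O$ hides a polynomial in $\log(SAT/p)$.
\end{thm}

A bound valid for every $T$ is given in \eqref{eq:final}. If $\mathcal G$ contains all functions, then \eqref{eq:assume} holds for every MDP with $\eta=0$, and we recover the $\tilde O(\sqrt{H^2SAT})$ regret of \citet{zhang}.

The main ingredient is an estimator that treats the value function as a nuisance. It projects the rewards onto a $D$-dimensional space, and recovers $g^*$ up to a shaping potential, which shifts the values of all policies equally. The remaining error at each state-action pair is controlled by a leverage score, and these scores sum to $D$. A frozen reference value function makes the projection insensitive to errors in the estimated transitions.

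\paragraph{Lower Bounds.} The next theorem shows that the rate is optimal, and that $S$ cannot be removed from either the logarithm or the requirement on $T$.

\begin{thm}\label{thm:lower}
Let $H\ge4$, $1\le L\le H/2$, $m\ge1$ and $K\ge mL^2$ be integers. Put $D=2mL$, $A=2$, $T=KH$, and suppose that
\[
S\ge 2+m\min\{2^L,\ L(L+1)K^2\}.
\]
There are a reward function and a space $\mathcal G$ of dimension $D$ such that every algorithm has expected regret at least $\frac1{250}\sqrt{L\cdot DHT}$ on some MDP with $g^*\in\mathcal G$.
\end{thm}

The case $L=1$ matches Theorem~\ref{thm:main} with $\eta=0$. Taking $L$ of order $\min\{H,D,\log(S/D)\}$ shows that a factor of $\sqrt{\log S}$ is needed in general, however large $T$ is. The case $L=\lfloor H/2\rfloor$ gives $\Omega(\sqrt{DH^2T})$ with only $O(DHK^2)$ states. With $d=D/H$ parameters per step, the rate is therefore $\sqrt{dH^2T}$ when there is time to learn a reference, and at least $\sqrt{dH^3T}$ when there is not. These have the same form as the bounds for $Q$-learning with a reference \citep{zhang} and without one \citep{jin}.

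\paragraph{Implications.} Several structured settings follow by choosing $\mathcal G$.

\begin{corollary}\label{cor}
For $T$ as in Theorem~\ref{thm:main}, the following hold with probability at least $1-p$.
\begin{enumerate}
\item[(i)] If each $Q_h^*$ and each $V_h^*$ is linear in $d$ known features, the regret is $\tilde O(\sqrt{dH^2T})$.
\item[(ii)] If $g^*$ is constant on each cell of a known partition of the triples $(s,a,h)$ into $M$ cells, the regret is $\tilde O(\sqrt{MHT})$. In particular, it is $\tilde O(\sqrt{H^2\bar SAT})$ for an abstraction with $\bar S$ states that preserves advantages. It is $\tilde O(\sqrt{HSAT})$ if the advantage does not depend on $h$, even when the transitions do.
\end{enumerate}
\end{corollary}

The model in (i) is due to \citet{du}, whose sample complexity is at least quadratic in $d$. The rate in (i) is optimal in $d$, $H$ and $T$, since tabular MDPs are the case $d=SA$.

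\paragraph{Limitations.} The polynomial in Theorem~\ref{thm:main} is large, and we have not optimized it. The algorithm stores empirical transitions, so it is not model-free in the sense of space complexity. The proof uses the obliviousness of the adversary. Adaptive adversaries behave differently even in linear contextual bandits \citep{jin26}.

\subsection{Additional Related Works}

\paragraph{Regret Analysis for RL.} For tabular MDPs, later work shortened the burn-in of model-free learning \citep{li}, removed it for model-based learning \citep{settle}, and addressed the logarithmic factors \citep{zamir}. For linear MDPs, \citet{he} prove $\tilde O(d\sqrt{H^2T})$ regret. That model is incomparable with ours, since its $V^*$ need not be linear. When $Q^*$ is constant on $M$ cells per step, \citet{dong} prove $\tilde O(\sqrt{H^4MT})$ regret. For state abstractions, Corollary~\ref{cor} improves this by a factor of $H$ under a weaker assumption, but their bound has no dependence on $S$ at all.

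\paragraph{Advantage Functions and Nuisance Parameters.} Modeling only the advantage goes back to \citet{murphy} and \citet{robins}, who study estimation from previously collected data. Bandits with a linear action effect and an arbitrary baseline are studied by \citet{krish}. We know of no earlier regret bound for MDPs that is tight in the dimension of the advantage and in the horizon.

We borrow several tools. Projecting out a nuisance is standard in semiparametric statistics \citep{dml}, and our potential function is the $D_s$ criterion of optimal design \citep{kiefer}. Invariance under shaping is due to \citet{ng}, and the use of levels with separate data to \citet{auer}. The frozen reference comes from \citet{zhang}. The lower bound builds on the hypercube construction for linear bandits \citep[Chapter 24]{book}.

\section{Preliminaries}

An episodic MDP is a tuple $(\mathcal S,\mathcal A,H,P,r)$ with known rewards in $[0,1]$ and unknown transitions. Let $\X=\mathcal S\times\mathcal A\times[H]$ and $n=SAH$. For $x=(s,a,h)$, let $P_x$ be the distribution of the next state. A function $V$ on $\mathcal S\times[H]$ is extended by $V_{H+1}=0$. We write $P_xV$ and $\Var(P_x,V)$ for the mean and variance of $V_{h+1}$ under $P_x$. For any kernel $P'$, define
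\[
(B_{P'}V)(x)=V_h(s)-P'_xV .
\]
Since $Q^*(x)=r(x)+P_xV^*$, the Bellman equation reads
\begin{equation}\label{eq:bellman}
r=B_PV^*-g^*,\qquad 0\le g^*\le H .
\end{equation}

The agent plays $K$ episodes, and $T=KH$. The initial states $s_1^1,\dots,s_1^K$ are arbitrary but fixed in advance. If $\pi_k$ is the possibly history-dependent policy executed in episode $k$, then
\[
\mathrm{Regret}(T)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).
\]

Unless stated otherwise, a policy is deterministic and Markov. For $f\in\R^\X$, let $J^\pi_{P'}(f)$ be the expectation of $\sum_hf(s_h,a_h,h)$ under policy $\pi$ and kernel $P'$, started from the initial state of the current episode. By telescoping, $J^\pi_{P'}(B_{P'}V)=V_1(s_1)$ for every $\pi$. Hence the regret of $\pi$ in one episode is $J_P^\pi(g^*)$.

The \emph{gap function} of an MDP is its optimal value function minus its optimal $Q$-function. Adding $B_{P'}V$ to the rewards of an MDP with kernel $P'$ adds $V_h(s)$ to both, and so leaves the gap function unchanged.

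\section{The \ALG Algorithm}

Fix a sufficiently large universal constant $c_0$, and set
\begin{gather*}
\iota=c_0\log\frac{2nK}{p},\qquad \lambda=64n^4\iota,\qquad \beta=\frac1{\sqrt{\lambda n}},\qquad N_0=\Big\lceil\frac{H^4n\iota}{\beta^2}\Big\rceil,\qquad N_1=81n^3N_0^2,\\
\rho=1+\eta\sqrt K,\qquad F=35\rho H^2\sqrt{n\iota},\qquad G=27H^3F,\qquad \alpha=10^{-5}.
\end{gather*}

\paragraph{Levels and Two Kinds of Episodes.} There are $I=\lceil\log_2(2T)\rceil$ levels, and level $i$ aims at accuracy $\epsilon_i=2^{-i}H$. Each level keeps its own data and its own copy of every quantity defined below. We omit the level from the notation where possible.

A fair coin makes each episode of a level either a \emph{design} episode or an \emph{estimation} episode. Design episodes determine where the level explores. Estimation episodes determine what it reports to the next level. This separation makes the regression weights independent of the regression noise.

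\paragraph{The Reference Value Function.} Each state $(s,h)$ has a private copy of $Q$-learning with Hoeffding bonuses \citep{jin}, set up for $N_0$ rollouts that start at $(s,h)$. The state is \emph{settled} once this learner has had its $N_0$ rollouts. From then on, $\Vref_h(s)$ is their average return. Before that, $\Vref_h(s)=0$. States at step $H+1$ count as settled.

When a design episode first reaches an unsettled state, it \emph{hands over} control to the learner of that state for the remaining steps. Only the transitions before the handover are recorded as design samples. Estimation episodes never hand over, and all their transitions are recorded as estimation samples.

Let $N(x)$ be the number of design samples at $x$. Call $x$ \emph{heavy} if $N(x)\ge N_1$, and \emph{light} otherwise. For heavy $x$, let $\bar P_x$ be the empirical distribution of its design samples, and let $\hat P_x$ be that of its first $\lceil N(x)/8\rceil$ estimation samples. If $x$ is light, or the required samples are missing, we use the uniform distribution.

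At the end of the episode in which $x$ becomes heavy, we compute and freeze $\sigma^2(x)=H+\Var(\bar P_x,\Vref)$. Define
\[
W(x)=\begin{cases}N(x)/\sigma^2(x)&x\text{ heavy},\\ 1/(4nH^2)&x\text{ light},\end{cases}
\qquad\qquad
u(x)=\begin{cases}N_1/N(x)&x\text{ heavy},\\ 1&x\text{ light}.\end{cases}
\]
The weights $W$ never decrease, and $\sum_xW(x)\le T/H+1\le2K$.

\paragraph{The Standard Estimate and Its Limitation.} By \eqref{eq:bellman},
\[
r=B_{\hat P}V^*-g^*+(\hat P-P)V^* .
\]
In the empirical MDP, the first term affects all policies equally and the second is the signal. The third is noise, with variance about $1/W(x)$ at $x$. Planning directly with $r$ exposes the agent to all $n$ coordinates of the noise, which leads to regret $\sqrt{nHT}$. Regressing $r$ on the first two terms still leaves up to $SH+D$ noisy directions.

\paragraph{The Projected Estimate.} We keep only the $D$ directions that cannot be explained by a value function. In the Euclidean space $\R^\X\times\R^{\mathcal S\times[H]}$, define for any kernel $P'$
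\[
\mathcal U_{P'}=\big\{(\sqrt W B_{P'}V,\ \sqrt\lambda V):V\in\R^{\mathcal S\times[H]}\big\},\qquad
\mathcal V_{P'}=\mathcal U_{P'}+\big\{(\sqrt W g,\ 0):g\in\mathcal G\big\},
\]
where $\sqrt W$ acts coordinatewise. Let $\Pi_{P'}$ be the orthogonal projection onto $\mathcal V_{P'}$ minus the one onto $\mathcal U_{P'}$. It is an orthogonal projection of rank $D$. Let $e_x$ be the coordinate vector of $x$, and let $\ell_{P'}(x)=\|\Pi_{P'}e_x\|^2$ be its leverage score. The projected reward and the exploration bonus are
\begin{equation}\label{eq:rb}
\hat r(x)=\frac{\big\langle e_x,\ \Pi_{\hat P}(\sqrt W r,\ \sqrt\lambda\Vref)\big\rangle}{\sqrt{W(x)}},\qquad
b(x)=\eta+4\rho\sqrt{\frac{\iota}{W(x)}}\Big(\sqrt{\ell_{\bar P}(x)}+\frac1{\sqrt n}\Big).
\end{equation}
Always $b\le17\rho H\sqrt{n\iota}\le F$.

The second block of coordinates is a ridge penalty centered at the reference. Without it, $\mathcal G$ could nearly intersect the range of $B_P$, and a tiny error in $\hat P$ could change the projection completely. A large $\lambda$ prevents this. The reference is accurate enough that the penalty causes negligible bias.

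\paragraph{Description of the Algorithm.} Algorithm~\ref{alg} goes through the levels in order. Level $i$ receives a cost $c_{i-1}\ge0$ whose expected sum approximates the regret of every policy. If some policy has a bonus that is large relative to its cost, that policy is played. Otherwise the level is accurate enough to produce the next cost. Every step is a projection or a dynamic program, so the running time is polynomial.

\begin{algorithm}[h]
\caption{\ALG}\label{alg}
\begin{algorithmic}
\FOR{episodes $k=1,\dots,K$}
\STATE Observe $s_1^k$, and let the cost of level $0$ be identically zero.
\FOR{$i=1,\dots,I$, using the data of level $i$}
\STATE Let $\pi$ maximize $J^\pi_{\bar P}(b+Gu-\alpha c_{i-1})$.
\IF{the maximum exceeds $\alpha\epsilon_i$}
\STATE Toss a fair coin, and play $\pi$ as a design or an estimation episode of level $i$.
\STATE Update the data of level $i$, and go to the next episode.
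\ENDIF
\STATE Let $c_i$ be the gap function of the MDP with kernel $\hat P$ and reward $\hat r$.
\ENDFOR
\STATE Play a policy that takes only actions with $c_I=0$, and discard the trajectory.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The Analysis (Proof of Theorem~\ref{thm:main})}

All quantities are evaluated at the beginning of an episode. Define the noise vector $z$ by $z(x)=\sqrt{W(x)}\,(\hat P_x-P_x)V^*$ for heavy $x$, with all other coordinates zero. Proofs omitted from this section are in Appendix~\ref{app:B}.

\begin{proposition}\label{prop:good}
With probability at least $1-p/2$, the following hold at every level and in every episode.
\begin{enumerate}
\item[(a)] Every heavy $x$ has at least $N(x)/8$ estimation samples.
\item[(b)] For heavy $x$, $P'\in\{\bar P,\hat P\}$ and all $s'$, we have $|P'_x(s')-P_x(s')|\le\sqrt{P_x(s')\iota/N(x)}+\iota/N(x)$.
\item[(c)] $|\Vref_h(s)-V^*_h(s)|\le\beta$ at every settled state.
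\item[(d)] For all $x$, we have $|z(x)|\le\sqrt\iota$ and $|\langle\Pi_Pe_x,z\rangle|\le\sqrt{\iota\,\ell_P(x)}$.
\end{enumerate}
\end{proposition}

The remaining statements in this section hold on this event. Summing (b) over $s'$ gives, for heavy $x$,
\begin{equation}\label{eq:l1}
\|P'_x-P_x\|_1\le2\sqrt{S\iota/N(x)} .
\end{equation}

\subsection{Learning the Advantage from a Frozen Reference}

Some states may never be settled. However, heavy pairs rarely lead to them, so the variance estimates remain accurate.

\begin{lemma}\label{lem:ref}
For heavy $x$, the distribution $\hat P_x$ gives mass at most $9SN_0/N(x)$ to unsettled states, and
$\Var(P_x,V^*)\le\sigma^2(x)\le\Var(P_x,V^*)+2H$.
\end{lemma}

The ridge penalty lets us replace either empirical projection by the one built from the true kernel.

\begin{lemma}\label{lem:stable}
For $P'\in\{\bar P,\hat P\}$, we have $\|\Pi_{P'}-\Pi_P\|_{\mathrm{op}}\le1/n$. In particular, $|\sqrt{\ell_{P'}(x)}-\sqrt{\ell_P(x)}|\le1/n$.
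\end{lemma}

The next proposition is the key estimate. We will need no bound on the function $V'$ that appears in it.

\begin{proposition}\label{prop:est}
There are functions $V'$ and $\zeta$ such that $\hat r=-g^*+B_{\hat P}V'+\zeta$ and $|\zeta|\le b$.
\end{proposition}

\begin{proof}
Let $g$ attain the minimum in \eqref{eq:assume}. Let $V^\circ$ equal $V^*$ at settled states and $0$ elsewhere. Write
\[
(\sqrt Wr,\sqrt\lambda\Vref)=(\sqrt WB_{\hat P}V^\circ,\sqrt\lambda V^\circ)-(\sqrt Wg,0)+\xi .
\]
The projection $\Pi_{\hat P}$ annihilates the first term on the right, and it changes the second by an element of $\mathcal U_{\hat P}$. So the claimed decomposition holds with
\[
\zeta(x)=g^*(x)-g(x)+\langle\Pi_{\hat P}e_x,\xi\rangle/\sqrt{W(x)} .
\]
By \eqref{eq:bellman}, $\xi=z+\xi'+(\sqrt W(g-g^*),0)$, where
\[
\xi'=\big(\sqrt W(B_PV^*-B_{\hat P}V^\circ),\ \sqrt\lambda(\Vref-V^\circ)\big)-z .
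\]

If $x$ is heavy, its own state is settled, so $\xi'(x)=-\sqrt{W(x)}\,\hat P_x(V^*-V^\circ)$. Lemma~\ref{lem:ref} and $W(x)\le N(x)$ give $\xi'(x)^2\le81H^2S^2N_0^2/N_1\le1/n$. If $x$ is light, then $\xi'(x)^2\le(2H)^2W(x)=1/n$. The second block of $\xi'$ has squared norm at most $\lambda n\beta^2=1$. Therefore
\[
\|\xi-z\|\le\sqrt2+\eta\sqrt{2K}=\sqrt2\rho .
\]
By Proposition~\ref{prop:good}(d) and Lemma~\ref{lem:stable},
\begin{align*}
|\langle\Pi_{\hat P}e_x,\xi\rangle|
&\le|\langle\Pi_Pe_x,z\rangle|+\sqrt{\ell_P(x)}\,\|\xi-z\|+\|\xi\|/n\\
&\le\sqrt{\ell_P(x)}\,(\sqrt\iota+\sqrt2\rho)+(\sqrt{n\iota}+\sqrt2\rho)/n\\
&\le2\rho\sqrt\iota\,\big(\sqrt{\ell_P(x)}+n^{-1/2}\big)
\le4\rho\sqrt\iota\,\big(\sqrt{\ell_{\bar P}(x)}+n^{-1/2}\big).\qedhere
\end{align*}
\end{proof}

\subsection{Regret Analysis with the Projected Estimate}

Write $J,\bar J,\hat J$ for $J^\pi_P,J^\pi_{\bar P},J^\pi_{\hat P}$. For nonnegative functions, these agree up to constant factors and a multiple of $u$.

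\begin{lemma}\label{lem:transfer}
Let $(J',J'')$ be $(J,\bar J)$ or $(J,\hat J)$, in either order. For every policy and every $0\le f\le F'$,
\[
J'(f)\le3J''(f)+3HF'J''(u),\qquad J'(f+F'u)\le3J''(f+3HF'u).
\]
\end{lemma}

We now show that the costs track the regret with increasing accuracy.

\begin{lemma}\label{lem:cost}
Suppose that the cost $c_i$ is computed in the current episode. Then $0\le c_i\le F$, and every policy satisfies
\[
J(c_i)\le20J(g^*)+\epsilon_i,\qquad J(g^*)\le20J(c_i)+\epsilon_i .
\]
\end{lemma}

\begin{proof}
We use induction on $i$. At level $0$ the cost is zero and $J(g^*)\le H=\epsilon_0$, so the claim holds.

Let $i\ge1$. By Proposition~\ref{prop:est}, $c_i$ is the gap function for kernel $\hat P$ and reward $\zeta-g^*$. Hence $0\le c_i\le H(H+2\|b\|_\infty)\le F$.

Fix a policy, and put $R=J(g^*)$, $\hat R=\hat J(g^*)$ and $\omega=J(b+9H^2Fu)$. No policy triggered the test at level $i$. By Lemma~\ref{lem:transfer} and the induction hypothesis,
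\[
\omega\le3\bar J(b+Gu)\le3\alpha\big(\bar J(c_{i-1})+\epsilon_i\big)\le3\alpha\big(3J(c_{i-1})+\omega+\epsilon_i\big)\le3\alpha(60R+\omega+7\epsilon_i).
\]
It follows that
\begin{equation}\label{eq:omega}
\omega\le(R+\epsilon_i)/500 .
\end{equation}
Lemma~\ref{lem:transfer} also gives $\hat J(b+3HFu)\le3\omega$, and therefore, for $0\le f\le F$,
\begin{equation}\label{eq:swap}
\hat J(f)\le3J(f)+\omega,\qquad J(f)\le3\hat J(f)+3\omega .
\end{equation}
Substituting $R\le3\hat R+3\omega$ in \eqref{eq:omega} gives $\omega\le(3\hat R+\epsilon_i)/497$. Thus every policy satisfies
\[
|\hat J(\zeta)|\le\hat J(b)\le3\omega\le\hat R/2+\epsilon_i/100 .
\]

A policy that is greedy for $Q^*$ has $\hat R=0$. So the maximum of $\hat J(\zeta-g^*)$ over policies lies in $[-\epsilon_i/100,\epsilon_i/100]$. Since $\hat J(c_i)$ equals this maximum minus $\hat J(\zeta-g^*)$,
\[
\hat R/2-\epsilon_i/50\le\hat J(c_i)\le3\hat R/2+\epsilon_i/50 .
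\]
Combining this with \eqref{eq:swap}, we obtain
\begin{align*}
J(c_i)&\le4.5\hat R+3\omega+0.06\epsilon_i\le13.5R+7.5\omega+0.06\epsilon_i,\\
R&\le6\hat J(c_i)+3\omega+0.12\epsilon_i\le18J(c_i)+9\omega+0.12\epsilon_i .
\end{align*}
Both claims now follow from \eqref{eq:omega}.
\end{proof}

The last ingredient bounds the total leverage. This is where $D$ replaces $n$.

\begin{lemma}\label{lem:potential}
At each level, $\sum\ell_P(x)/N(x)\le4D\iota$. The sum runs over all design samples taken at heavy pairs, and each term is evaluated at the beginning of its episode.
\end{lemma}

We now prove Theorem~\ref{thm:main}. By Lemma~\ref{lem:cost}, an episode assigned to no level has regret at most $\epsilon_I\le1/K$.

Suppose that episode $k$ is assigned to level $i$ with policy $\pi$. Then $\bar J(c_{i-1})+\epsilon_i<\bar J(b+Gu)/\alpha$. Lemmas~\ref{lem:cost} and~\ref{lem:transfer} give
\begin{align}
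J(g^*)&\le20J(c_{i-1})+2\epsilon_i\le60\bar J(c_{i-1})+60HF\bar J(u)+2\epsilon_i\nonumber\\
&\le(60/\alpha+3)\,\bar J(b+Gu)\le O\big(J(b+3HGu)\big).\label{eq:one}
\end{align}
Let $q_k$ be the probability that $\pi$ reaches an unsettled state. Allowing for a handover, the regret of the episode is at most $J(g^*)+Hq_k$.

For a design episode, define
\[
X_k=\sum_{x\text{ recorded in episode }k}\big(b(x)+3HGu(x)\big)+4H^2G\cdot\mathbb I[\text{a handover occurs}],
\]
and put $X_k=0$ for all other episodes. Since $b+3HGu\le4HG$, we have $0\le X_k\le8H^2G$, and the last term covers any steps lost to a handover. Let $\E_k$ denote expectation given the history before the coin of episode $k$. For an episode assigned to a level,
\[
\E_kX_k\ge\tfrac12J(b+3HGu),\qquad \E_kX_k\ge Hq_k .
\]
By \eqref{eq:one} and Lemma~\ref{lem:mult}, outside an event of probability $p/4$,
\begin{equation}\label{eq:sumX}
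\mathrm{Regret}(T)\le O\Big(\sum_kX_k+H^2G\iota\Big).
\end{equation}

Each level has at most $nN_0$ handovers, and the sum of $u$ over its design samples is at most $nN_1\iota$. At light pairs, $b\le Gu$. Since $I\le\iota$, all these terms together contribute
\[
O(H^2GnN_1\iota^2)=O(\rho H^{15}n^{17}\iota^7).
\]

It remains to sum $b$ over design samples at heavy pairs, across all levels. By Lemmas~\ref{lem:ref}, \ref{lem:mult} and~\ref{lem:var}, outside a further event of probability $p/4$, the sum of $\sigma^2(x)$ over these samples is $O(HT+H^3\iota)$. Lemma~\ref{lem:stable}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:potential} give
\begin{align*}
\sum b(x)&\le\eta T+4\rho\sqrt\iota\,\Big(\sum\sigma^2(x)\Big)^{1/2}\Big(\sum\frac{2\ell_P(x)+8/n}{N(x)}\Big)^{1/2}\\
&\le\eta T+O\Big(\rho\sqrt{\iota\,(HT+H^3\iota)\,ID\iota}\Big).
\end{align*}
Note that $\sqrt K\sqrt{DHT}=\sqrt D\,T$. Returning to \eqref{eq:sumX}, we conclude that for every $T$, with probability at least $1-p$,
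\begin{equation}\label{eq:final}
\mathrm{Regret}(T)\le O\Big(\big(1+\eta\sqrt K\big)\big(\sqrt{DHT\iota^3}+H^{15}(SAH)^{17}\iota^7\big)\Big).
\end{equation}
Theorem~\ref{thm:main} follows for $T\ge H^{30}(SAH)^{34}$. \qed

\appendix

\section{Basic Lemmas}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $Y_j$ be independent centered variables with $|Y_j|\le a$ and total variance at most $v$. With probability at least $1-2e^{-t}$, we have $|\sum_jY_j|\le\sqrt{2vt}+at$.
\end{lemma}

\begin{lemma}[Theorem 1 of \citealp{jin}]\label{lem:q}
With probability at least $1-\delta$, the regret of $Q$-learning with Hoeffding bonuses over $N$ episodes is $O\big(\sqrt{H^5SAN\log(SAHN/\delta)}\big)$.
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $Y_k\in[0,1]$ be adapted, with conditional means $\mu_k$ given the past. With probability at least $1-2e^{-t}$, all partial sums satisfy $\sum Y_k\le2\sum\mu_k+t$ and $\sum\mu_k\le2\sum Y_k+2t$.
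\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum(Y_k-2\mu_k)$ and $\exp\sum(\mu_k/2-Y_k)$ are supermartingales. Apply Ville's inequality to each.
\end{proof}

\begin{lemma}\label{lem:var}
Under any policy, possibly history-dependent, $\E\sum_h\Var(P_{x_h},V^*)\le2H^2$, where $x_h=(s_h,a_h,h)$.
\end{lemma}

\begin{proof}
By shifting the index of the second moments, the left side is at most $\E\sum_h\big(V_h^*(s_h)^2-(P_{x_h}V^*)^2\big)$. Since $B_PV^*=r+g^*\ge0$, this is at most $2H\,\E\sum_h(B_PV^*)(x_h)=2HV_1^*(s_1)$.
\end{proof}

\begin{lemma}\label{lem:proj}
Suppose that each vector $v$ in either of two subspaces is within distance $\kappa\|v\|$ of the other subspace. Then their orthogonal projections satisfy $\|\Pi-\Pi'\|_{\mathrm{op}}\le2\kappa$.
\end{lemma}

\begin{proof}
Write $\Pi-\Pi'=\Pi(\mathrm{Id}-\Pi')-(\mathrm{Id}-\Pi)\Pi'$. By assumption, the second term and the transpose of the first each have norm at most $\kappa$.
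\end{proof}

\section{Missing Proofs in the Regret Analysis}\label{app:B}

\subsection{Proof of Proposition~\ref{prop:good}}

Generate all randomness in advance. For each level and each $x$, draw two independent sequences of samples from $P_x$, a design tape and an estimation tape. A recorded transition reads the next entry of the appropriate tape. The coins, the reference learners and the discarded episodes use further independent randomness. This does not change the law of the process. Each union bound below is over $\mathrm{poly}(n,K)$ events, and is absorbed by taking $c_0$ large.

\medskip\noindent\emph{Part (a).} Let $M(x)$ count the estimation samples. In every episode, the conditional mean of the increment of $N(x)$ is at most that of $M(x)$, because the coin is fair and a handover can only remove samples. Lemma~\ref{lem:mult} with $t=\iota$ gives $N(x)\le4M(x)+5\iota$. The claim follows from $N_1\ge10\iota$.

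\medskip\noindent\emph{Part (b).} Apply Lemma~\ref{lem:bern} with $t=\iota/16$ to every prefix of length at most $K$ of every tape, and use (a).

\medskip\noindent\emph{Part (c).} By Lemma~\ref{lem:q} and Azuma's inequality, with probability $1-\delta$ the average return of a reference learner is within $O\big(\sqrt{H^4n\log(nN_0/\delta)/N_0}\big)$ of $V_h^*(s)$. Take $\delta=p/(8nI)$. Then $\log(nN_0/\delta)=O(\log(nK\iota/p))$, so for large $c_0$ the error is at most $\sqrt{H^4n\iota/N_0}\le\beta$.

\medskip\noindent\emph{Part (d).} Fix a level $i$. Let $\mathcal D$ be the $\sigma$-field generated by the coins, all randomness of the levels below $i$, and the design tapes and reference learners of level $i$.

We claim that, at every episode, the data of the lower levels and the design and reference data of level $i$ are $\mathcal D$-measurable. We argue by induction on the episode. Together with the fixed state $s_1^k$, these data determine whether episode $k$ is assigned to a level $j\le i$, and with which policy. If it is assigned to a lower level, or is a design episode of level $i$, then its trajectory is $\mathcal D$-measurable. In every other case these data do not change. This proves the claim.

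Consequently $N$, $W$ and $\Pi_P$ at level $i$ are $\mathcal D$-measurable, while the estimation tapes of level $i$ are independent of $\mathcal D$. Define $z$ from the first $\lceil N(x)/8\rceil$ entries of those tapes, whether or not they have been read. This agrees with the original definition when (a) holds.

Fix an episode and a $\mathcal D$-measurable unit vector $v$. Condition on $\mathcal D$, and suppose that $\sigma^2(x)\ge\Var(P_x,V^*)$ for all heavy $x$. This event belongs to $\mathcal D$, and it follows from (b) and (c) by the proof of Lemma~\ref{lem:ref}. Then $\langle v,z\rangle$ is a sum of independent centered terms, each bounded by $8H/\sqrt{N_1}\le\iota^{-1/2}$. Their total variance is
\[
\sum_{x\text{ heavy}}v(x)^2\,\frac{W(x)\Var(P_x,V^*)}{\lceil N(x)/8\rceil}\le8 .
\]
Lemma~\ref{lem:bern} with $t=\iota/32$ gives $|\langle v,z\rangle|\le\sqrt\iota$. Apply this to $e_x$ and, when $\ell_P(x)>0$, to $\Pi_Pe_x/\sqrt{\ell_P(x)}$. \qed

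\subsection{Proof of Lemma~\ref{lem:ref}}

We use only parts (b) and (c) of Proposition~\ref{prop:good}. Suppose that the successor $(s',h+1)$ is unsettled. Every design sample leading to it gave its learner a rollout, so $\bar P_x(s')\le N_0/N(x)$. Part (b) and the AM--GM inequality give
\[
P_x(s')\le2\bar P_x(s')+\frac{3\iota}{N(x)},\qquad
\hat P_x(s')\le\frac32P_x(s')+\frac{3\iota}{2N(x)}\le\frac{9N_0}{N(x)} .
\]
Summing over $s'$ proves the first claim.

For the second claim, consider the moment at which $\sigma^2(x)$ is computed, when $N(x)=N_1$. Both $\Vref$ and $V^*$ take values in $[0,H]$. By (c) and \eqref{eq:l1},
\begin{align*}
|\Var(\bar P_x,\Vref)-\Var(P_x,V^*)|&\le4H\,\bar P_x|\Vref-V^*|+3H^2\|\bar P_x-P_x\|_1\\
&\le4H\beta+\frac{4H^2SN_0}{N_1}+6H^2\sqrt{\frac{S\iota}{N_1}}\le1 .
\end{align*}
The claim follows from the definition of $\sigma^2(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

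For every $x$ we have $W(x)\|P'_x-P_x\|_1^2\le4S\iota$. This follows from \eqref{eq:l1} for heavy $x$, and from the definition of $W$ for light $x$. Hence, for every $V$,
\[
\|\sqrt W(B_{P'}-B_P)V\|^2\le4n^2\iota\|V\|^2=\frac{\lambda\|V\|^2}{16n^2}.
\]
A vector $(\sqrt W(B_PV+g),\sqrt\lambda V)$ has norm at least $\sqrt\lambda\|V\|$. Replacing $P$ by $P'$ therefore moves it by at most $1/(4n)$ times its norm. The same holds with $P$ and $P'$ exchanged. Apply Lemma~\ref{lem:proj} with $\kappa=1/(4n)$ to the pair $\mathcal V_P,\mathcal V_{P'}$ and, taking $g=0$, to the pair $\mathcal U_P,\mathcal U_{P'}$. Adding the two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $P'$ and $P''$ be the kernels of $J'$ and $J''$. For heavy $x$, the right side of Proposition~\ref{prop:good}(b) is at most $P_x(s')/(2H)+2H\iota/N(x)$. In either order, it follows that
\[
P'_x(s')\le(1+1/H)P''_x(s')+4H\iota/N(x).
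\]
Since $4SH\iota\le N_1$, we get $\sum_{s'}\big(P'_x(s')-(1+1/H)P''_x(s')\big)_+\le u(x)$. This also holds for light $x$, where $u(x)=1$.

Let $v$ be the value function of $\pi$ for kernel $P'$ and reward $f$, so that $0\le v\le HF'$. For $x=(s,\pi_h(s),h)$,
\[
v_h(s)=f(x)+P'_xv\le f(x)+HF'u(x)+(1+1/H)P''_xv .
\]
Unrolling this and using $(1+1/H)^H\le3$ gives the first inequality. Applying it to $u$ gives $J'(u)\le6HJ''(u)$. The second inequality follows by adding $F'$ times this bound to the first. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Let the columns of $\Phi\in\R^{n\times D}$ be an orthonormal basis of $\mathcal G$. Define the symmetric matrix $\Lambda(W)\in\R^{D\times D}$ by
\begin{equation}\label{eq:Lambda}
\theta^\top\Lambda(W)\theta=\min_V\Big\{\|\sqrt W(\Phi\theta-B_PV)\|^2+\lambda\|V\|^2\Big\}.
\end{equation}
It is nondecreasing in $W$. The minimizer $V_\theta$ is linear in $\theta$, so there are vectors $\psi_x$ with $(\Phi\theta-B_PV_\theta)(x)=\psi_x^\top\theta$. The linear map
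\[
\Gamma\theta=\big(\sqrt W(\Phi\theta-B_PV_\theta),\ -\sqrt\lambda V_\theta\big)=\Pi_P(\sqrt W\Phi\theta,0)
\]
has the same range as $\Pi_P$, and $\Gamma^\top\Gamma=\Lambda(W)$. Hence $\Pi_P=\Gamma\Lambda(W)^{-1}\Gamma^\top$, and
\begin{equation}\label{eq:lev}
\ell_P(x)=W(x)\,\psi_x^\top\Lambda(W)^{-1}\psi_x .
\end{equation}

We next show that, whenever $0\le\Delta\le W$,
\begin{equation}\label{eq:incr}
\Lambda(W+\Delta)\succeq\Lambda(W)+\frac12\sum_x\Delta(x)\psi_x\psi_x^\top .
\end{equation}
Fix $\theta$ and $V$, and put $t=B_P(V-V_\theta)$. By the Pythagorean theorem, the objective in \eqref{eq:Lambda} with weights $W+\Delta$ is at least
\[
\theta^\top\Lambda(W)\theta+\sum_x\Big(W(x)t(x)^2+\Delta(x)\big(\psi_x^\top\theta-t(x)\big)^2\Big).
\]
Now \eqref{eq:incr} follows from $W\ge\Delta$ and $t^2+(a-t)^2\ge a^2/2$.

Consider one design episode. Put $\Delta(x)=W(x)/N(x)$ at its recorded heavy pairs, and $\Delta=0$ elsewhere. The weights after the episode are at least $W+\Delta$. Let $y$ be the sum of $\ell_P(x)/N(x)$ over these pairs, so that $y\le H/N_1\le1$. For $M\succeq0$ we have $\det(\mathrm{Id}+M)\ge1+\operatorname{tr}M$. By \eqref{eq:lev} and \eqref{eq:incr}, the episode increases $\log\det\Lambda(W)$ by at least $\log(1+y/2)\ge y/4$.

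It remains to bound the total increase. Taking $V=0$ in \eqref{eq:Lambda} gives $\Lambda(W)\preceq K\cdot\mathrm{Id}$. Let $w_0=1/(4nH^2)$. Since $\|B_PV\|^2\le4n\|V\|^2$ and $\lambda\ge4nw_0$, the objective in \eqref{eq:Lambda} is at least
\[
w_0\big(\|\Phi\theta-B_PV\|^2+\|B_PV\|^2\big)\ge w_0\|\theta\|^2/2 .
\]
So $\log\det\Lambda(W)$ increases by at most $D\log(8nH^2K)\le D\iota$ in total. \qed

\section{Other Results}

\subsection{Proof of Corollary~\ref{cor}}

For (i), let $\phi_h$ and $\chi_h$ be the features of $Q_h^*$ and $V_h^*$. Take $\mathcal G$ to be the space of functions $(s,a,h)\mapsto\chi_h(s)^\top v_h-\phi_h(s,a)^\top w_h$. It contains $g^*$ and has dimension at most $2dH$.

For (ii), take the functions that are constant on cells, so that $D=M$. The two special cases have $M=\bar SAH$ and $M=SA$. In each case, apply Theorem~\ref{thm:main} with $\eta=0$. \qed

\subsection{Lower Bound of the Regret}

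\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=\frac15\sqrt{m/K}$, so that $\gamma L\le1/5$. Let $\theta$ be uniform on $\{0,1\}^{m\times L}$.

\medskip\noindent\emph{A bandit problem.} In each of $K$ rounds, a learner sees a context $j$, which cycles through $[m]$. It chooses $a\in\{0,1\}^L$ and makes $t=|\{h:a_h\ne\theta_{j,h}\}|$ \emph{mistakes}. It observes only a Bernoulli variable with mean $1/2-\gamma t$.

Flipping one bit $\theta_{j,h}$ changes this mean by $\gamma$ in at most $2K/m$ rounds. All means lie in $[1/4,1/2]$, so the Kullback--Leibler divergence between the two laws of the transcript is at most $\frac{2K}{m}\cdot\frac{16\gamma^2}{3}<\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. In each round with context $j$, the probabilities of a mistake on this bit under the two laws therefore sum to at least $1/2$. Averaging over $\theta$, every learner makes at least $KL/4$ mistakes in expectation.

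\medskip\noindent\emph{The MDP.} There are two absorbing states, good and bad. The good state pays $1$ per step, and all other rewards are zero. At step $h\le L+1$, every non-absorbing state has a visible context $j$ and a \emph{score} $t\le h-1$. The contexts of the initial states cycle through $[m]$.

At step $h\le L$, action $a\in\{0,1\}$ preserves the context and adds $\mathbb I[a\ne\theta_{j,h}]$ to the score. At step $L+1$, either action leads to the good state with probability $1/2-\gamma t$, and to the bad state otherwise. At later steps, non-absorbing states move to the bad state. Surplus states are copies of the bad state.

Let $H'=H-L-1\ge H/4$. A state of score $t$ has optimal value $H'(1/2-\gamma t)$. Thus $g^*=H'\gamma\,\mathbb I[a\ne\theta_{j,h}]$ at non-absorbing states with $h\le L$, and $g^*=0$ everywhere else. So $g^*$ lies in the span $\mathcal G$ of the $2mL$ indicators of the triples $(j,h,a)$. The expected regret is $H'\gamma$ times the expected number of mistakes. We now give two ways to store the score without revealing it.

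\medskip\noindent\emph{With $m2^L$ non-absorbing states.} A state is $(j,w)$ with $w\in\{0,1\}^L$, and $w=0$ initially. The action at step $h$ overwrites $w_h$. The score at step $h$ is $|\{h'<h:w_{h'}\ne\theta_{j,h'}\}|$. These states are functions of the context and the agent's own actions. The agent therefore faces the bandit problem above, and makes at least $KL/4$ mistakes in expectation.

\medskip\noindent\emph{With $mL(L+1)K^2$ non-absorbing states.} Let $U=LK^2$. A state is $(j,w)$ with $w\in[(L+1)U]$, and $w=1$ initially. For $2\le h\le L+1$, draw independent uniformly random bijections $\tau_h:\{0,\dots,L\}\times[U]\to[(L+1)U]$. These are part of the unknown MDP. The score of $(j,\tau_h(t,v))$ at step $h$ is $\min\{t,h-1\}$, and all scores at step $1$ are zero. A transition to score $t'$ at step $h+1$ goes to $(j,\tau_{h+1}(t',v))$, with a fresh uniform $v\in[U]$.

Let $\mathcal E$ be the event that, at each step, the $K$ values of $v$ are distinct. It is independent of $\theta$ and the bijections, and has probability at least $1-LK^2/(2U)=1/2$. Given $\mathcal E$, no bijection is evaluated twice at the same point. Each new label $w$ is then uniform among the labels not yet seen at its step, whatever the past, $\theta$ and the current score. A bandit learner could generate such labels itself. So the agent makes at least $KL/4$ mistakes in expectation given $\mathcal E$, and at least $KL/8$ overall.

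\medskip
In both constructions, the expected regret averaged over the instances is at least
\[
\frac H4\cdot\gamma\cdot\frac{KL}8=\frac{HL\sqrt{mK}}{160}\ge\frac{\sqrt{L\cdot DHT}}{250},
\]
and some fixed instance attains this bound.
\end{proof}

Theorem~\ref{thm:lower} rules out any bound of the form $\tilde O\big(\sqrt{DHT}+S^c\,\mathrm{poly}(D,A,H)\big)$ with $c<1/4$. To see this, take $H$ even, $m=1$, $L=H/2$, $K=H^q$ and $S=H^{2q+2}$ for an integer $q\ge2$. The lower bound is of order $H^{2+q/2}$. The proposed upper bound is $\tilde O(H^{3/2+q/2}+H^{2cq+O(1)})$, which is smaller for a large fixed $q$ as $H\to\infty$.

\end{document}
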